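# OPTIMAL MONOTONE TRANSFORMATIONS UNDER INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monotone transformed partial least squares (TPLS), regression with optimal scaling and the monotone correlation all choose increasing transformations to maximize a ratio of quadratic forms. We determine how much fit this search produces when the transformed variables are continuous and independent of the rest of the data. For every sample size and design, the law of the maximum is at most twice the law of an ordinary largest eigenvalue, computed after grouping the observations by the cycles of random permutations. For generic criteria the expected number of local maxima is less than two. Two limit theorems follow. Under a variance bound for quadratic forms in the covariates, the TPLS criterion behaves like the largest eigenvalue of a Wishart matrix with $\log n$ degrees of freedom, whatever the collinearity and the numbers of covariates and responses. For the largest sample correlation $\hat\rho$ between increasing functions of two independent continuous variables, $n\hat\rho^2/\log n$ converges in distribution to $e^W/W$, where $W$ is the minimum of 1 and an exponential variable with rate 2. The limit has an atom at $e$, and its random part comes from a single observation.

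**Key words and phrases:** Isotonic regression, local maxima, monotone correlation, optimal scaling, partial least squares, random permutation, triangular random matrix.

## 1. Introduction

The question studied here arises from the TPLS method of Zhu, Zhu and Li (2007). They transform each of $q$ responses to maximize the sum of its squared covariances with $p$ collinear covariates, and judge the outcome by multiple correlations. For crop yields with $n=33$ and $p=17$, these rise from at most 0.48 to about 0.8. Part of any such gain is due to the search itself. In their simulation, the responses depend on ten independent normal covariates only through their product. Changing the signs of two covariates shows that every transformed response is uncorrelated with every covariate, yet monotone transformations give reported coefficients of 0.6 to 0.8. To interpret such numbers, one first needs to know what the best monotone transformation achieves when the data are independent.

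The same question applies to the monotone analysis of variance of Kruskal (1965), the monotone correlation of Kimeldorf and Sampson (1978), monotone ACE (Breiman and Friedman (1985)) and monotone splines (Ramsay (1988)). There are two obstacles. The set of transformations has dimension $n-1$, and the optimization is not convex, so local optima occur (van der Kooij (2007)).

For isotonic regression, which is a convex problem, there is an exact answer. With exchangeable data, the sizes of the level sets are distributed as the cycle lengths of a random permutation (Sparre Andersen (1954), Spitzer (1956), Miles (1959)). Kabluchko (2023) gave a counting identity of this type for projections onto the chambers of any hyperplane arrangement. For the nonconvex problem, Kuriki (2005) approximated the upper tail of an order-restricted canonical correlation by the tube method, in the Gaussian limit of a table of fixed size. For Gaussian matrices restricted to cones, Amelunxen and Lotz (2014) gave comparison inequalities, Yi and Neykov (2020) gave error rates, and Montanari and Richard (2016) found exact asymptotics for the orthant. We know of no two-sided distributional result for arbitrary designs, and no limit law for the monotone correlation with continuous margins.

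Our approach is to apply the classical cyclic-shift argument to all local maxima at once. A ratio of quadratic forms generically has only two local maxima on the unit sphere of a subspace, so the count is exact. Since the global maximum is among the points counted, both of its tails are controlled. The problem then reduces to a random matrix of order about $\log n$.

Section 2 gives the finite-sample result. Section 3 treats TPLS with large $p$ and $q$, and Section 4 the monotone correlation. Section 5 concerns tests and knots, and Section 6 discusses limitations. Proofs are in the Appendix. Throughout, $\ell=\log n$, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 2. Monotone Transformations and Random Cycles

Suppose that $d$ variables, observed without ties on $n$ units, are transformed jointly. Let $\mathcal V$ be the space of $h=(h_1,\ldots,h_d)$ with each $h_j\in R^n$ summing to zero. The variables define orderings $\pi=(\pi_1,\ldots,\pi_d)$ of the units. Let $\mathcal K_\pi\subset\mathcal V$ be the cone on which each $h_j$ is nondecreasing along $\pi_j$. For symmetric forms $A$ and $A_0$ on $\mathcal V$, with $A_0$ positive definite, put

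$$Q(h)=\frac{h^TAh}{h^TA_0h},\qquad \hat\lambda=\max_{h\in\mathcal K_\pi\setminus\{0\}}Q(h).\tag{2.1}$$

For example, take $d=1$, $A_0=I$ and an $n\times p$ design $\mathbf X$. Then $A=\mathbf X\mathbf X^T$ gives $n$ times the TPLS criterion for one response, and the hat matrix gives the largest squared multiple correlation. The choice $Q=2\langle h_1,h_2\rangle/(\|h_1\|^2+\|h_2\|^2)$ gives the positive part of the monotone correlation.

For partitions $P=(P_1,\ldots,P_d)$ of the units, let $\mathcal H_P\subset\mathcal V$ be the subspace on which each $h_j$ is constant on the blocks of $P_j$. The maximum $\lambda(P)$ of $Q$ on $\mathcal H_P\setminus\{0\}$ is a largest eigenvalue, with no order restriction. Set $\lambda(P)=-\infty$ if $\mathcal H_P=\{0\}$. Let $P^\circ$ consist of the cycle partitions of $d$ independent uniform permutations. Its law is

$$\nu(P)=\prod_{j=1}^d\frac1{n!}\prod_{B\in P_j}(|B|-1)!.\tag{2.2}$$

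Call $A$ *generic* if the following hold whenever $\mathcal H_P\ne\{0\}$.

(G1) $Q$ has exactly two unit maximizers $\pm h_P$ on $\mathcal H_P$, and their level sets are the blocks of $P$.

(G2) The entries of the gradient $\nabla Q(h_P)\in\mathcal V$ have nonzero sum over every nonempty proper subset of a block.

Let $\mathcal M(\pi)$ be the set of unit local maximizers of $Q$ on $\mathcal K_\pi$.

**Theorem 1.** *Assume that $\pi_1,\ldots,\pi_d$ are independent and uniform, and that $A$ and $A_0$ are fixed.*

*(i) Almost every $A$ is generic. When $d=1$ and $A_0=I$, so is $\mathbf X\mathbf X^T$ for almost every $\mathbf X$. For generic $A$ and any function $\psi$,*

$$E\sum_{h\in\mathcal M(\pi)}\psi(h)=\sum_{P:\,\mathcal H_P\neq\{0\}}\nu(P)\{\psi(h_P)+\psi(-h_P)\}.\tag{2.3}$$

*In particular, $E|\mathcal M(\pi)|=2(1-n^{-d})$.*

*(ii) For every $A$ there is $\hat P=\hat P(\pi)$ such that one vector maximizes $Q$ on both $\mathcal K_\pi$ and $\mathcal H_{\hat P}$, and $\Pr(\hat P=P)\le2\nu(P)$ for all $P$. Hence, for every set $I\subset R$,*

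$$\Pr(\hat\lambda\in I)\le2\Pr\{\lambda(P^\circ)\in I\}.\tag{2.4}$$

**Remark 1.** The assumption holds, given $\mathbf X$, for samples of continuous variables that are independent of each other and of $\mathbf X$. The constant 2 is sharp: for generic $A$, equality holds in (2.4) when $I$ consists of the unrestricted maximum of $Q$.

## 3. The TPLS Criterion with Large $p$ and $q$

Take $n$ independent copies of $(X,Y)\in R^p\times R^q$, whose law may depend on $n$. Define

$$\hat C=\sum_{j=1}^q\max_{h_j}\sum_{l=1}^p\big[\widehat{\mathrm{Cov}}(h_j(Y_j),X_l)\big]^2,\tag{3.1}$$

where $h_j$ ranges over all nondecreasing functions with sample variance one, and sample moments have divisor $n$. Let $\Sigma=\mathrm{Cov}(X)\ne0$. Assume that, for a constant $\kappa$ and every symmetric $M$,

$$\mathrm{Var}\{(X-EX)^TM(X-EX)\}\le\kappa\,\mathrm{tr}(M\Sigma M\Sigma).\tag{3.2}$$

This holds for any linear image of independent standardized variables with bounded fourth moments. Let $m_n$ be the expected largest eigenvalue of a Wishart matrix $W_p(\lfloor\ell\rfloor,\Sigma)$, and put

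$$\Delta_n=\ell\|\Sigma\|+\sqrt\ell\,\|\Sigma\|_F.$$

**Theorem 2.** *Assume (3.2), and that $Y$ has continuous margins and is independent of $X$. For arbitrary sequences $p$, $q$ and $\Sigma$, as $n\to\infty$, we have $m_n-\mathrm{tr}\,\Sigma\asymp\Delta_n$ and*

$$E\Big|\frac{n\hat C}q-m_n\Big|=o(\Delta_n).\tag{3.3}$$

*If $X$ has a density, (3.3) remains true when the maxima in (3.1) are replaced by any local maxima.*

A fixed transformation has expected criterion $\mathrm{tr}\,\Sigma$ on this scale. Thus (3.3) gives the gain from the search up to a factor $1+o(1)$. The responses may depend on one another in any way.

**Corollary 1.** *Under the assumptions of Theorem 2, let $q=1$, $\Sigma$ be nonsingular and $p^3=O(n)$. The largest squared multiple correlation $\hat R^2$ over monotone transformations of $Y$ satisfies*

$$n\hat R^2=p+\{1+o_p(1)\}\big(\log n+2\sqrt{p\log n}\big).$$

## 4. Transformation of Both Variables

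For a sample $(Y_t,Y_t')$, $t=1,\ldots,n$, let $\hat\rho$ be the largest sample correlation between $g(Y)$ and $h(Y')$ over nondecreasing $g$ and $h$ that are nonconstant on the sample. Let $\hat\rho^*$ be the maximum when each function may be either nondecreasing or nonincreasing, as in Kimeldorf and Sampson (1978). With $r_t,r_t'$ the ranks, put

$$w_t=\frac\ell n\min\{r_tr_t',\,(n+1-r_t)(n+1-r_t')\},\qquad W_n=\min_tw_t.\tag{4.1}$$

Define $\phi(w)=e^w/w$ for $0<w\le1$, and $\phi(w)=e$ for $w>1$.

**Theorem 3.** *Assume that the pairs are i.i.d., and that $Y$ and $Y'$ are independent and continuous. Then*

$$\frac{n\hat\rho^2}{\log n}-\phi(W_n)\to0\quad\text{in probability},\tag{4.2}$$

*and $W_n$ converges in distribution to an exponential variable with rate 2. If $\mathcal E$ is standard exponential, then*

$$\frac{n\hat\rho^2}{\log n}\to\phi(\mathcal E/2),\qquad\frac{n(\hat\rho^*)^2}{\log n}\to\phi(\mathcal E/4)\quad\text{in distribution}.\tag{4.3}$$

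**Remark 2.** The form of the limit can be explained as follows. Theorem 1 replaces $\hat\rho$ by the canonical correlation of a contingency table whose rows and columns are cycles. A row of size $n^s$ and a column of size $n^{s'}$ give a nearly normal cell when $s+s'>1$, and an empty cell when $s+s'<1$. The standardized table is therefore close to a triangular Gaussian matrix, whose limiting norm is $\sqrt e$ (Dykema and Haagerup (2004)). One observation in a cell near the boundary can create a larger singular value. Diaconu (2023) found a similar effect of one large entry in heavy-tailed Wigner matrices. The dominance of corner observations for standardized bivariate empirical processes was shown by Einmahl (1996).

## 5. Tests and the Number of Knots

Let $y$ be the value of $Q$ reached by any monotone fit, including a spline with data-chosen knots or a local optimum. By (2.4), $2\Pr\{\lambda(P^\circ)\ge y\}$ is a valid finite-sample $p$-value under the assumptions of Theorem 1. For $d=1$, simulating $\lambda(P^\circ)$ requires only an eigenvalue of a matrix of order about $\log n$.

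The first limit in (4.3) has mass $e^{-2}$ at $e$, infinite mean and upper 5% point 40.0. By (4.2), the 5% test based on $\hat\rho$ is asymptotically equivalent to one based on $W_n$ alone, under independence and hence under contiguous alternatives.

Now restrict a transformation to be constant on $J$ slices of equal size, cut at sample quantiles. Given the slices as unordered groups, their order is uniform under independence. Theorem 1 then applies with $J$ in place of $n$. The comparison space has expected dimension $\sum_{j=2}^J1/j$, whereas unrestricted step functions have dimension $J-1$.

## 6. Further Discussion

The results concern independence, and give no rate for estimating a transformation under a fixed alternative. Theorem 1 holds for any $d$, but the limit law in Theorem 3 is proved only for two variables. The matrices behind Theorems 2 and 3 have order $\log n$, so convergence may be slow. For moderate samples, calibration should use (2.4).

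## Appendix

In Lemmas 1 and 2 the orderings are independent and uniform. They may be orderings of different finite sets, with $\nu$ the product of the corresponding cycle laws.

**Lemma 1.** *Let $f$ be continuously differentiable near $h\in\mathcal V$, and let $P$ consist of the level sets of $h$. If $h$ is a local maximizer on some $\mathcal K_\pi$, it is one on $\mathcal H_P$. Conversely, if $h$ is a local maximizer on $\mathcal H_P$ and $\nabla f(h)$ has the property in (G2), then $h$ is a local maximizer on $\mathcal K_\pi$ with probability $\nu(P)$.*

**Proof.** If $h\in\mathcal K_\pi$, then $\mathcal K_\pi$ contains a neighborhood of $h$ in $\mathcal H_P$. This proves the first claim.

For the converse, note that $\nabla f(h)$ sums to zero on every block. We have $h\in\mathcal K_\pi$ exactly when the blocks appear consecutively, in increasing order of value. The centered indicators of the proper terminal segments of the orderings form a basis of $\mathcal V$ and generate $\mathcal K_\pi$. At a local maximum, $\nabla f(h)$ must therefore have nonpositive sum over each proper terminal segment of each block. By (G2) these sums are negative.

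This condition is also sufficient. A nearby point of $\mathcal K_\pi$ is $h'+y$, where $h'\in\mathcal H_P$ is near $h$ and $y$ is a small nonnegative combination of generators that cut a block. Continuity of the gradient gives $f(h'+y)\le f(h')\le f(h)$.

Among the cyclic shifts of an arrangement of a block $B$, exactly one meets the condition: the shift that starts after the unique minimum of the partial sums. So $(|B|-1)!$ arrangements of $B$ qualify, which gives (2.2).

**Proof of Theorem 1.** Fix $P$. Condition (G1) depends only on the restriction of $A$ to $\mathcal H_P$. It holds almost everywhere, since the top eigenvalue is almost everywhere simple and its eigenvector avoids any given hyperplane. For a nonempty proper subset $T$ of a block $B$, put $y=\mathbf 1_T-|T|\mathbf 1_B/|B|$, which is orthogonal to $\mathcal H_P$. The sum in (G2) is proportional to $y^T\{A-\lambda(P)A_0\}h_P$. Given the restriction, this is a nonconstant affine function of $A$, so (G2) holds almost everywhere. For $A=\mathbf X\mathbf X^T$, argue in the same way, first fixing the projection of $\mathbf X$ on $\mathcal H_P$ and then varying $\mathbf X^Ty$.

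A local maximizer of $Q$ on a subspace is a global one. Lemma 1 thus shows that only the vectors $\pm h_P$ can belong to $\mathcal M(\pi)$, and that each does so with probability $\nu(P)$. This is (2.3). The space $\mathcal H_{P^\circ}$ is trivial with probability $n^{-d}$, which gives the expected count.

For generic $A$, (ii) follows by taking the level sets of a global maximizer. In general, take generic $A_m\to A$. There are finitely many $\pi$, so along a subsequence the map $\hat P$ is constant and the unit maximizers converge. Their limits have the required properties.

**Lemma 2.** *Let $F(h)=h^TAh+c^Th$, and let $\Omega$ be the set of $\pi$ for which $h^TAh<0$ on $\mathcal K_\pi\setminus\{0\}$. There is a map $\hat P$ on $\Omega$ such that one vector maximizes $F$ on both $\mathcal K_\pi$ and $\mathcal H_{\hat P}$, and $\Pr(\pi\in\Omega,\hat P=P)\le\nu(P)$.*

**Proof.** For almost every $(A,c)$, each $\mathcal H_P$ has a single stationary point, whose gradient has the property in (G2). A local maximizer of a quadratic on a subspace is global, so Lemma 1 gives the claim. For general $(A,c)$, pass to the limit as above. The maximizers stay bounded for $\pi\in\Omega$.

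**Proof of Theorem 2.** Take $EX=0$, and write $\tau=\|\Sigma\|_F$ and $\Delta=\Delta_n$. Apply Theorem 1 to each response, given $\mathbf X$. It suffices to show that $|\lambda(P^\circ)-m_n|$ has expectation $o(\Delta)$ on the event that $P^\circ$ has more than one block.

*Step 1: Gaussian vectors.* Let $\Gamma_k$ be the Gram matrix of $k$ independent $N(0,\Sigma)$ vectors. Bernstein's inequality and a net of the sphere in $R^k$ give

$$E\|\Gamma_k-(\mathrm{tr}\,\Sigma)I\|\le C(\sqrt k\,\tau+k\|\Sigma\|).\tag{A.1}$$

If $k/\ell\to1$, then

$$\mathrm{Var}\,\lambda_{\max}(\Gamma_k)=O(\Delta^2/\ell),\qquad E\lambda_{\max}(\Gamma_k)=m_n+o(\Delta).\tag{A.2}$$

The first relation follows from the Gaussian Poincaré inequality and (A.1) for $\Sigma^2$. For the second, the top eigenvector can be taken uniform on the sphere and independent of the eigenvalues. Deleting $o(k)$ coordinates and renormalizing moves it by $o(1)$ in mean, and (A.1) bounds the loss.

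We also need a lower bound. Let $M\ne0$ be positive semidefinite and $\zeta_1,\ldots,\zeta_r$ be independent standard normal vectors. Put $\theta=M\zeta_1/\|M\zeta_1\|$, $\chi^2=\sum_{j\ge2}(\theta^T\zeta_j)^2$ and $\zeta^*=\sum_{j\ge2}(\theta^T\zeta_j)\zeta_j/\chi$. Then $\zeta^*$ differs by a multiple of $\theta$ from a standard normal $\zeta$ independent of $\zeta_1$. Hence

$$\zeta^{*T}M\zeta^*\ge\zeta^TM\zeta-(\zeta^TM\theta)^2/\theta^TM\theta,$$

and the last ratio has mean at most $\|M\|$. Evaluating the form at $(\zeta_1+\zeta^*)/\sqrt2$ gives

$$\lambda_{\max}\{(\zeta_i^TM\zeta_j)_{i,j\le r}\}\ge\mathrm{tr}\,M+\chi\|M\zeta_1\|-V,\qquad E|V|\le C\|M\|_F.\tag{A.3}$$

Here $\chi^2$ has $r-1$ degrees of freedom. Also $\Pr(\|M\zeta_1\|\le\epsilon\|M\|_F)\le C\epsilon$, because the Laplace transform of $\|M\zeta_1\|^2/\|M\|_F^2$ at $s$ is at most $(1+2s)^{-1/2}$.

With $M=\Sigma$, (A.3) gives $m_n-\mathrm{tr}\,\Sigma\ge c\sqrt\ell\,\tau$ for large $n$. Using the scores on the first principal axis as a test vector gives $m_n-\mathrm{tr}\,\Sigma\ge(\lfloor\ell\rfloor-1)\|\Sigma\|$. With (A.1), this proves $m_n-\mathrm{tr}\,\Sigma\asymp\Delta$.

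*Step 2: Long cycles.* Given a partition with $k$ blocks, put $\xi_B=|B|^{-1/2}\sum_{t\in B}X_t$, where $X_t$ is the covariate vector of unit $t$. Let $\Gamma$ be the Gram matrix of the $\xi_B$. They are independent, have covariance $\Sigma$, and satisfy (3.2) with constant $\max(\kappa,2)$. Each entry of $\Gamma-(\mathrm{tr}\,\Sigma)I$ thus has second moment $O(\tau^2)$.

Call a block *short* if $|B|<\ell^{10}$, and let $k_0$ count the short blocks. Under $\nu$, $k$ is a sum of independent Bernoulli$(1/j)$ variables, and the factorial moments of $k_0$ are at most those of a Poisson variable with mean $O(\log\ell)$. Hence $|k-\ell|\le\ell^{3/4}$ and $k_0\le\log^2\ell$, except with probability $o(1/\ell)$. By Cauchy–Schwarz and the Frobenius bound, the exceptional partitions contribute $o(\Delta)$. Fix any other partition.

Now $\lambda(P)$ is the top eigenvalue of $\Gamma$ on the hyperplane orthogonal to $(\sqrt{|B|})_B$. It is at most $\lambda^+=\lambda_{\max}(\Gamma)$. It is at least the value $\lambda^-$ obtained by also setting the short coordinates to zero.

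We claim that making the $X_t$ in long blocks normal changes $Ef(\Gamma/\tau)$ by $O(1)$, for any $f$ that is 1-Lipschitz in Frobenius norm. Convolve $f$ with a normal density of standard deviation $1/k$ in each coordinate. The error is at most 1, and the second and third derivatives become $O(k)$ and $O(k^2)$.

Replace the $X_t$ one at a time. Apart from a constant, $X_t$ contributes two terms to $\Gamma/\tau$. The first, $\delta_1$, is linear in $X_t$ and has $L^4$ norm $O(\sqrt{k/|B|})$, since (3.2) gives $E\langle X_t,\xi\rangle^4\le C\tau^4$ for each block sum $\xi$ with $X_t$ omitted. The second, $\delta_2$, is the diagonal entry $(\|X_t\|^2-\mathrm{tr}\,\Sigma)/(\tau|B|)$. It has mean zero and $L^2$ norm $O(1/|B|)$, so dropping it costs $O(k^{3/2}|B|^{-3/2})$. The first two conditional moments of $\delta_1$ are unchanged by the replacement, and the Taylor remainder is $O(k^{7/2}|B|^{-3/2})$. The sum over $t$ is $O(k^{9/2}\ell^{-5})=o(1)$, which proves the claim.

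As $\tau=o(\Delta)$, we may take the long blocks normal when bounding $E|\lambda^--m_n|$ and $E(\lambda^+-m_n)_+$. The first is $o(\Delta)$ by (A.2).

*Step 3: Short cycles.* Let $H=\sum_{B\text{ long}}\xi_B\xi_B^T$ and $y=m_n+\epsilon\Delta$. By (A.2), with probability $1-O(1/\ell)$ the largest eigenvalue of $H$ stays below $y$ even after $r=\lfloor\sqrt\ell\rfloor$ further normal terms are added. When $H<yI$, adding terms $\xi_i\xi_i^T$ keeps the matrix below $yI$ exactly when $(\xi_i^T(yI-H)^{-1}\xi_j)_{i,j}<I$. Apply (A.3), given $H$, with $M=\Sigma^{1/2}(yI-H)^{-1}\Sigma^{1/2}$. With probability $1-O(\ell^{-1/8})$,

$$1-\mathrm{tr}\,M\ge\ell^{1/8}\|M\|_F.$$

For the short blocks, the matrix $(\xi_B^T(yI-H)^{-1}\xi_{B'})$ differs from $(\mathrm{tr}\,M)I$ by $O(k_0\|M\|_F)$ in conditional $L^2$. Thus $\Pr(\lambda^+\ge y)=O(\ell^{-1/8})$.

Finally, $\lambda^+$ exceeds $\max\{\lambda_{\max}(H),\mathrm{tr}\,\Sigma\}$ by at most the Frobenius norm of the short rows and columns of $\Gamma-(\mathrm{tr}\,\Sigma)I$. That norm is $O(\Delta\log\ell)$ in $L^2$. By Cauchy–Schwarz, $E(\lambda^+-m_n)_+\le\epsilon\Delta+o(\Delta)$. This proves (3.3). The statement on local maxima follows from (2.3).

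**Proof of Corollary 1.** By invariance, take $\Sigma=I$. We have $m_n\le(\sqrt p+\sqrt\ell)^2+1$ (Davidson and Szarek (2001)). A matching lower bound for $m_n-p$ follows along subsequences: from Step 1 if $p/\ell\to0$, from the Marchenko–Pastur law if the limit is finite and positive, and from the semicircle law of Bai and Yin (1988) if $p/\ell\to\infty$. By (3.2), the sample covariance matrix is within $O_p(p/\sqrt n)$ of $I$. Hence $n\hat R^2-n\hat C=O_p\{(p+\ell)p/\sqrt n\}=o_p(\Delta)$.

**The cycle table.** Put $\gamma=\sqrt{n/\ell}$. The symbols $\tilde O$ and $\tilde O_p$ hide powers of $\log\ell$, and "w.h.p." means with probability tending to one.

We use Kingman's construction (Pitman (2006, Chapters 2 and 3)). Let $(\omega_i)$ and $(\omega_j')$ be independent Poisson–Dirichlet(1) sequences. Independently, give each unit the row label $i$ with probability $\omega_i$ and the column label $j$ with probability $\omega_j'$. The resulting partitions are independent cycle partitions.

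Almost surely, $\#\{i:\omega_i\ge e^{-y}\}/y\to1$. The factorial moment measures of $\{\log\omega_i\}$ are at most Lebesgue measure (Watterson (1976)). Labels with $n\omega_i<1/\ell$ are therefore unused w.h.p., and we discard them. An interval of length two contains $r$ or more of the $\log\omega_i$ with probability at most $2^r/r!$. So w.h.p. every unit interval contains at most $\log\ell$ of the retained points. We condition on frequencies with these properties.

Let $N_{ij}$ be the cell counts and $\mu_{ij}=n\omega_i\omega_j'$. Summing geometric series gives, in each row or column and for fixed $r>0$,

$$\sum_{\mu_{ij}\le y}\mu_{ij}^r=\tilde O(y^r),\qquad\sum_{\mu_{ij}\ge y}\mu_{ij}^{-1}=\tilde O(1/y).\tag{A.4}$$

Call a label *regular* if $n\omega_i\ge\ell^8$, and put $s_i=\log(n\omega_i)/\ell$, with the same notation for columns. There are $\tilde O(1)$ irregular labels, holding $\tilde O_p(\ell^8)$ units. For rows and for columns, the measure with mass $1/\ell$ at each regular $s_i$ converges to Lebesgue measure on $[0,1]$.

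Let $Z$, indexed by the regular labels, have independent $N(0,1/\ell)$ entries where $\mu_{ij}\ge\ell^8$, and zeros elsewhere. Let $\mathcal Z$ be the symmetric matrix with off-diagonal blocks $Z$ and $Z^T$. For $0<w\le1$, put $x=\sqrt{\phi(w)}$ and $G(s)=e^{ws}/x$. Direct calculation gives

$$G(s)G(1-s)=w,\qquad\frac1{G(s)}+\int_{1-s}^1G=x.\tag{A.5}$$

**Lemma 3.** *We have $\|Z\|\le\sqrt e+o_p(1)$. For each $\epsilon>0$, w.h.p. at least a fixed positive fraction of the singular values exceed $\sqrt e-\epsilon$. For $w$ in a compact subset of $(0,1)$, the matrix $\mathcal R=(xI-\mathcal Z)^{-1}$ satisfies*

$$\max_i|\mathcal R_{ii}-G(s_i)|=o_p(1),\qquad\max_{i\ne j}|\mathcal R_{ij}|=\tilde O_p(\ell^{-1/2}).$$

**Proof.** Consider a symmetric $N\times N$ matrix with independent centered normal entries of variances $\sigma_{ij}^2$. By Bandeira, Boedihardjo and van Handel (2023, Theorem 1.2) and the formula of Lehner (1999), for any positive $y_i$ its expected norm is at most

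$$\max_i\Big(\frac1{y_i}+\sum_j\sigma_{ij}^2y_j\Big)+C\big(\max_{i,j}\sigma_{ij}\big)^{1/2}\Big(\max_i\sum_j\sigma_{ij}^2\Big)^{1/4}(\log N)^{3/4}.$$

Take $w=1$ and $y_i=G(s_i)$. Then (A.5) and Gaussian concentration give the norm bound.

Odd powers of $\mathcal Z$ have zero diagonal. In Wick's formula for even powers only plane trees contribute in the limit. Splitting at the first return to the root gives $E(\mathcal Z^{2r})_{ii}=f_r(s_i)+o(1)$ uniformly, where

$$f_0=1,\qquad f_{r+1}(s)=\sum_{j=0}^rf_{r-j}(s)\int_{1-s}^1f_j.$$

By (A.5), the coefficients of $xG(s)=e^{ws}$ as a series in $x^{-2}=we^{-w}$ obey the same recursion. Lagrange inversion gives $f_r(s)=s(s+r)^{r-1}/r!$, and $\sum_rf_r(s)x^{-2r-1}=G(s)$ for $x>\sqrt e$. With concentration, the spectral distribution of $\mathcal Z$ converges to the symmetric law with even moments $\int_0^1f_r=r^r/(r+1)!$. Its right endpoint is $\sqrt e$, which proves the second claim.

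Take $\sqrt e<x'<x$ and a bounded Lipschitz $\psi$ equal to $1/(x-\cdot)$ on $[-x',x']$. Then $\mathcal R=\psi(\mathcal Z)$ w.h.p. The map $\psi$ is Lipschitz on symmetric matrices in Frobenius norm, so all entries are within $\tilde O_p(\ell^{-1/2})$ of their means. The off-diagonal means vanish, by conjugation with diagonal sign matrices. Truncating the Neumann series shows that the diagonal means are $G(s_i)+o(1)$.

Call a cell with regular labels *rare* if $\mu_{ij}<\ell^{-9/10}$, and call its units rare. Put $S_{ij}=N_{ij}/\sqrt{\ell\mu_{ij}}$ on rare cells and $S_{ij}=0$ elsewhere. If $g$ has the value $g_i$ on row block $i$, let $u=(\sqrt{n\omega_i}\,g_i)$, indexed by the regular labels. Define $v$ from $h$ and the columns in the same way, and put $z=(u,v)$.

**Lemma 4.** *The matrix $Z$ can be coupled with the table so that, uniformly over centered $g$ constant on row blocks and centered $h$ constant on column blocks,*

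$$\gamma\langle g,h\rangle=u^T(Z+S)v+o_p(1)\|g\|\|h\|.\tag{A.6}$$

*Also, $u_i^2$ is $1+o_p(1)$ times the sum of $g^2$ over block $i$, uniformly in regular $i$.*

**Proof.** Let $N_i$ be the block sizes. The sum of $(N_i-n\omega_i)^2/(n\omega_i)$ is $O_p(\ell)$ over all labels and $\tilde O_p(1)$ over irregular ones. This proves the last claim. It also gives $n\omega_i=\tilde O_p(1)N_i$ for nonempty blocks.

Take $\|g\|=\|h\|=1$, with value zero at unused labels. Extend $u,v$ to all retained labels, obtaining $\tilde u,\tilde v$ of norm $\tilde O_p(1)$. Since $g$ is centered,

$$n\sum_i\omega_ig_i=\sum_i(n\omega_i-N_i)g_i=\tilde O_p(\sqrt\ell).\tag{A.7}$$

Thus $\gamma\langle g,h\rangle=\tilde u^T\Xi\tilde v+o_p(1)$, where $\Xi_{ij}=(N_{ij}-\mu_{ij})/\sqrt{\ell\mu_{ij}}$.

All cells with $\mu_{ij}<\ell^{-3}$ are empty w.h.p. The irregular rows and columns contain $\tilde O(1)$ other cells, each with $E\Xi_{ij}^2\le1/\ell$. Their part of $\Xi$ therefore has norm $\tilde O_p(\ell^{-1/2})$. On rare cells, $\Xi-S$ has squared Frobenius norm $\sum\mu_{ij}/\ell=o(1)$, by (A.4).

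For the remaining cells, replace the sample size by a Poisson variable with mean $n$. The expected squared Frobenius norm of the change is $O\{(1+\ell^2/\sqrt n)/\ell\}$, and the entries become independent. Let $\Xi_0$ be the part with $\ell^{-9/10}\le\mu_{ij}<\ell^8$. It has $\tilde O(1)$ cells in each row and column, with fourth moments $(3+1/\mu_{ij})/\ell^2$. By (A.4),

$$E\|\Xi_0\|^4\le E\,\mathrm{tr}\{(\Xi_0\Xi_0^T)^2\}=\tilde O(\ell^{-1/10}).$$

Finally, a standardized Poisson$(\mu)$ variable can be coupled with a standard normal with mean absolute error $O(\mu^{-1/2})$. Summing over the $O(\ell^2)$ cells with $\mu_{ij}\ge\ell^8$ gives (A.6).

**Proof of Theorem 3.** *Step 1: The extreme ranks.* There are $\{w+o(1)\}n$ lattice points $(a,b)$ with $ab\le wn/\ell$, and $O(n/\ell)$ of them in each row or column. Any $r$ points in distinct rows and columns are all rank pairs with probability $(n-r)!/n!$. By factorial moments, $\{w_t\}$ converges to a Poisson process of rate 2. With all four corners the rate is 4. So (4.3) follows once we prove $\gamma\hat\rho=\sqrt{\phi(W_n)}+o_p(1)$ and apply this also to $(Y,-Y')$.

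*Step 2: The upper bound.* Fix $w\in(0,1)$ and $w'>w$. Let $k_t(g)$ be the number of units at which $g$ has the sign of $g(t)$ and at least its modulus. If $W_n\ge w'$, every nondecreasing pair satisfies

$$k_t(g)k_t(h)\ge w'n/\ell\quad\text{whenever }g(t)h(t)>0.\tag{A.8}$$

We show that in the cycle table all centered, block-constant unit vectors satisfying (A.8) have $\gamma\langle g,h\rangle\le x+o_p(1)$.

By (A.4), each row or column has $\tilde O(\ell^{-9/10})$ rare units in expectation. There are $\tilde O_p(\ell^{1/10})$ rare units, and $\sum S_{ij}=\tilde O_p(\ell^{1/20})$. W.h.p. each has $n\omega_i,n\omega_j'\ge\ell^{10}$. The expected number of pairs of rare units whose row frequencies, or column frequencies, are within a factor $\ell^4$ is $\tilde O(\ell\cdot\ell^{-9/5})$. So w.h.p. there is no such pair.

The term $u^TSv$ is the sum of $\gamma g(t)h(t)$ over rare units. Consider one with $g(t)h(t)>0$, in cell $(i,j)$. If $k_t(g)>\ell n\omega_i$, then $|u_i|\le\ell^{-1/2}$. Such units, and those with $k_t(h)>\ell n\omega_j'$, contribute $O(\ell^{-1/2}\sum S_{ij})=o_p(1)$.

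For each remaining unit, let $J_t$ be the set of row labels with frequency in $[\ell^{-2}\omega_i,2\ell\omega_i]$, and define $J_t'$ for columns. The $k_t(g)$ units form whole blocks, include block $i$, and have frequencies at most $2\ell\omega_i$. Labels with frequency below $\ell^{-2}\omega_i$ hold $o_p(n\omega_i)$ units. Therefore $\|u_{J_t}\|^2\ge\{1-o_p(1)\}k_t(g)g(t)^2$, uniformly in $t$. By (A.8),

$$\gamma g(t)h(t)\le\{1+o_p(1)\}\,w'^{-1/2}\|u_{J_t}\|\|v_{J_t'}\|.$$

A rare cell has $s_i+s_j<1$, so $G(s_i)G(s_j)\le w$. The sets $J_t,J_t'$ are disjoint, and their union $J$ has at most $\ell^{1/3}$ labels w.h.p. With $\Psi=\sum_{i\in J}z_i^2/G(s_i)$, we obtain

$$2u^TSv\le\{\sqrt{w/w'}+o_p(1)\}\Psi+o_p(1).$$

Put $y_i=z_i/G(s_i)$ on $J$ and $y_i=0$ elsewhere. By Lemma 3, uniformly over such $J$,

$$x\|z\|^2-2u^TZv=z^T\mathcal R^{-1}z\ge2y^Tz-y^T\mathcal Ry=\{1-o_p(1)\}\Psi.$$

Since $\|z\|^2\le2+o_p(1)$, these two bounds and (A.6) prove the claim.

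The claim is a property of the partitions alone, so Theorem 1(ii) transfers it to $\hat P$. Hence $\gamma\hat\rho\le x+o_p(1)$ on $\{W_n\ge w'\}$. Using a finite grid of values and Step 1,

$$\gamma\hat\rho\le\sqrt{\phi(W_n)}+o_p(1),\qquad\gamma\hat\rho^*=O_p(1).\tag{A.9}$$

*Step 3: The lower bound $\sqrt e$.* In the cycle table, take centered $g,h$ that vanish on irregular blocks and on blocks containing a rare unit. This imposes $o_p(\ell)$ linear restrictions on $z$ and removes $S$. Lemmas 3 and 4 and the Courant–Fischer theorem give $\gamma\lambda(P^\circ)\ge\sqrt e-o_p(1)$. By (2.4), the same holds for $\gamma\hat\rho$.

*Step 4: Conditioning on the extreme unit.* Let $W_n'$ be the second smallest $w_t$. It remains to prove, for $0<c_1<c_2<1$, that

$$\Pr\{W_n\le c_1,\ W_n'>c_2,\ \gamma\hat\rho<\sqrt{\phi(c_2)}\}\to0.\tag{A.10}$$

Indeed, $W_n$ and $W_n'-W_n$ are bounded away from zero in probability. A fine grid in (A.10), together with Step 3, then gives the lower bound matching (A.9).

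Fix a small $\delta>0$ and $c_1<c_3<c_4<c_2$. Choose $K$ with $\Pr(\gamma\hat\rho^*>K)\le\delta$ for large $n$. By symmetry we treat the upper corner, and count ranks from the top. All but $O(\delta n)$ of the points with $ab\le c_1n/\ell$ satisfy

$$ab\ge\delta n/\ell,\qquad n^\delta\le a,b\le n^{1-\delta}.$$

Condition on a unit $t_0$ having such ranks $(a,b)$. We show, along any sequence of these points, that the event

$$w_t>c_2\text{ for all }t\ne t_0,\qquad\gamma\hat\rho^*\le K,\qquad\gamma\hat\rho<\sqrt{\phi(c_2)}\tag{A.11}$$

has conditional probability at most $\delta+o(1)$. There are $O(n)$ points, each occupied with probability $1/n$, so this implies (A.10).

Take $\epsilon\in(0,1/2)$, to be chosen last. Let $T$ and $D$ be the units whose first ranks lie in $[1,\epsilon a]$ and $(\epsilon a,a]$. Define $T'$ and $D'$ from the second ranks and $b$. As $ab/n\to0$, w.h.p. $D\cap D'=\{t_0\}$, and we condition on such $D,D'$. The first ordering on $D^c$ and the second on $D'^c$ are then independent and uniform. Put $U=(D\cup D')^c$, so that $|U|/n\to1$.

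Let $W_U$ and $\hat\rho_U$ be the statistics of the subsample $U$. We claim that $W_U\ge c_2-o_p(1)$ on (A.11). Suppose that $W_U\le1$ is attained by a unit $t$ with first rank $r$ in $U$, counted from the relevant end. The count in Step 1 shows that $r\notin[a/\ell,a\ell]$ w.h.p. Restoring $D'\setminus D$, which is uniformly interleaved with $U$, increases this rank by $o_p(r)$. Restoring $D$ adds nothing if $r<a/\ell$, and $o(r)$ if $r>a\ell$. The same holds for the second rank, so $w_t\le\{1+o_p(1)\}W_U$, as claimed. Applying (A.9) to $U$, we have on (A.11), outside an event of vanishing probability,

$$\gamma\hat\rho_U<\sqrt{\phi(c_4)}.\tag{A.12}$$

Let $\rho^\circ$ be $\gamma$ times the canonical correlation of a cycle table on $U$. Split $[\sqrt{\phi(c_4)},\sqrt{\phi(c_3)}]$ into $\lceil1/\delta\rceil$ intervals of equal length $2\eta$. One midpoint $x=\sqrt{\phi(w)}$ satisfies

$$\Pr(|\rho^\circ-x|<\eta)\le\delta.\tag{A.13}$$

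Note that $w\in[c_3,c_4]$ and that $\eta$ does not depend on $\epsilon$. Put

$$s=\frac{\log a}\ell,\quad\alpha=\sqrt{G(s)},\quad\beta=\sqrt{G(1-s)},\quad f=\frac{\mathbf 1_D}{\sqrt{|D|}},\quad f'=\frac{\mathbf 1_{D'}}{\sqrt{|D'|}}.$$

Consider $g$ on $D^c$ and $h$ on $D'^c$, shifted to sum to zero on $U$ and then extended by zero. The shift is linear and changes neither order nor level sets. Define

$$F(g,h)=2\gamma\{\langle g,h\rangle+\alpha\langle f,h\rangle+\beta\langle g,f'\rangle\}-x(\|g\|^2+\|h\|^2).$$

Under (A.12) the quadratic part is negative on the monotone cone, so Lemma 2 applies.

*Step 5: Maximizing $F$ on cycles.* For cycle partitions of $D^c$ and $D'^c$, we show that with probability at least $1-\delta-o(1)$, every maximizer of $F$ on $\mathcal H_P$ has the following properties.

(a) $F(g,h)\ge x(\alpha^2+\beta^2)-2-\epsilon$.

(b) $\|g\|,\|h\|\le C/\eta$ for an absolute constant $C$, and $|\sum_tg(t)|,|\sum_th(t)|\le1$.

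(c) Fewer than $|T|$ units have $|g|\ge\epsilon/\sqrt a$, and fewer than $|T'|$ have $|h|\ge\epsilon/\sqrt b$.

Generate the partitions by labels, and apply Lemmas 3 and 4 to $U$. Using $n$ for $|U|$ in the normalizations changes only factors $1+o(1)$. Let $M_i$ count the row labels among the $b_0=|D'|-1$ units of $D'\setminus\{t_0\}$. As $b\le n^{1-\delta}$, w.h.p. all these labels are regular and $\max_iM_i/(n\omega_i)\to0$. So $g$ is determined by its restriction to $U$, and $\|g\|=\{1+o_p(1)\}\|g\|_U$, where $\|\cdot\|_U$ is the norm over $U$. By (A.7),

$$\gamma\langle g,f'\rangle=\sum_i\frac{M_i-b_0\omega_i}{\sqrt{\ell b_0\omega_i}}\,\tilde u_i+o_p(1)\|g\|.$$

Labels with $b_0\omega_i<\ell^{-3}$, which include the irregular ones, have $M_i=0$ w.h.p. and are negligible. There are $\tilde O(1)$ labels with $\ell^{-3}\le b_0\omega_i<\ell^8$, and their coefficients have variance at most $1/\ell$. The other coefficients can be coupled with independent $N(0,1/\ell)$ variables, as in Lemma 4. The term $\langle f,h\rangle$ is treated in the same way.

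Up to errors $o_p(1)$ in the norms of its linear and quadratic parts, $F$ therefore equals

$$F_0=2\gamma\langle g,h\rangle-x(\|g\|_U^2+\|h\|_U^2)+2\xi^Tz.$$

Here $\xi$ has independent centered normal coordinates and is independent of $Z$ and of the labels on $U$. Its variances are $\beta^2/\ell$ on rows with $s_i\ge s+o(1)$, $\alpha^2/\ell$ on columns with $s_j\ge1-s+o(1)$, and zero elsewhere.

For (a), try $z=\mathcal R\xi$, with $g,h$ zero on irregular blocks. Enforcing the two centering constraints moves $z$ by $O_p(\ell^{-1/2})$. All its coordinates are $\tilde O_p(\ell^{-1/2})$, so $u^TSv=o_p(1)$. By (A.6), Lemma 3 and (A.5), the value attained is

$$\xi^T\mathcal R\xi+o_p(1)=\beta^2\int_s^1G+\alpha^2\int_{1-s}^1G+o_p(1)=x(\alpha^2+\beta^2)-2+o_p(1).$$

If $F$ has a maximizer on $\mathcal H_P$, it is concave there, and $\rho^\circ\le x+o_p(1)$. By (A.13), outside probability $\delta+o(1)$ we then have $\rho^\circ\le x-\eta$. So $F_0$ is strongly concave, and the maximizers of $F$ and $F_0$ differ by $o_p(1)$. The latter is a linear function of $\xi$, of operator norm at most $2/\eta$, determined by the labels on $U$. As $\|\xi\|\le2$ w.h.p., the norm bounds in (b) follow. Also $\sum_tg(t)=\sqrt{|D'|}\langle g,f'\rangle=O_p(\sqrt b/\gamma)=o_p(1)$, and similarly for $h$.

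Each coordinate of $z$ at the maximizer of $F_0$ has conditional variance $O(1/\ell)$. Hence the $\tilde O(1)$ blocks with $a/\ell\le n\omega_i\le a\ell$ contribute $o_p(1)$ to $\|g\|^2$. They contain $o_p(a)$ units with $|g|\ge\epsilon/\sqrt a$. Smaller blocks hold $o_p(a)$ units in all, and on larger blocks $|g|=O\{(a\ell)^{-1/2}\}$. The same holds for $h$, which proves (c).

*Step 6: Return to the full sample.* By Lemma 2, on (A.11) and outside probability $\delta+o(1)$, there is a pair that is monotone on $D^c$ and $D'^c$ and satisfies (a)–(c). Let $\langle\cdot,\cdot\rangle_c$ be the inner product after centering over all $n$ units, and put

$$\Phi(g,h)=2\gamma\langle g,h\rangle_c-x(\|g\|^2+\|h\|^2).$$

Take $\tilde g=g+\alpha f$ and $\tilde h=h+\beta f'$. By (b), centering changes $\gamma\langle\tilde g,\tilde h\rangle$ by $O(\gamma\sqrt{ab}/n)=o(1)$. Since $\alpha\beta=\sqrt w$ and $\gamma\langle f,f'\rangle\ge\gamma/\sqrt{ab}\ge c_1^{-1/2}$, (a) gives

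$$\Phi(\tilde g,\tilde h)\ge2\sqrt{c_3/c_1}-2-\epsilon-o(1).$$

Let $g_0$ be the value of $g$ at the last unit of $T$. Monotonicity and (c) give $|g_0|<\epsilon/\sqrt a$. The vector

$$g^*=g+g_0\mathbf 1_D+\frac\alpha{\sqrt{|D|}}\mathbf 1_{T\cup D}$$

is a nondecreasing function of $Y$ on the full sample. The difference $g^*-\tilde g$ is a multiple of $\mathbf 1_T$ plus a multiple of $\mathbf 1_{T\cup D}$, each of norm $O(\sqrt\epsilon)$.Define $h^*$ in the same way. Every cross term in $\gamma\langle g^*,h^*\rangle_c-\gamma\langle\tilde g,\tilde h\rangle_c$ involves two monotone vectors, and $\gamma\hat\rho^*\le K$. Therefore

$$|\Phi(g^*,h^*)-\Phi(\tilde g,\tilde h)|\le C'\sqrt\epsilon,$$

with $C'$ independent of $\epsilon$. For small $\epsilon$ and large $n$ we get $\Phi(g^*,h^*)>0$. Then $\gamma\hat\rho>x>\sqrt{\phi(c_2)}$, which contradicts (A.11). This proves (A.10) and the theorem.

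## References

Amelunxen, D. and Lotz, M. (2014). Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* **16**, 863-875.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234**, 419-487.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80**, 580-598.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366. North-Holland, Amsterdam.

Diaconu, S. (2023). More limiting distributions for eigenvalues of Wigner matrices. *Ann. Probab.* **51**, 774-804.

Dykema, K. and Haagerup, U. (2004). DT-operators and decomposability of Voiculescu's circular operator. *Amer. J. Math.* **126**, 121-189.

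Einmahl, J. H. J. (1996). Extension to higher dimensions of the Jaeschke-Eicker result on the standardized empirical process. *Comm. Statist. Theory Methods* **25**, 813-822.

Kabluchko, Z. (2023). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. *Discrete Comput. Geom.* **70**, 1476-1498.

Kimeldorf, G. and Sampson, A. R. (1978). Monotone dependence. *Ann. Statist.* **6**, 895-903.

Kruskal, J. B. (1965). Analysis of factorial experiments by estimating monotone transformations of the data. *J. Roy. Statist. Soc. Ser. B* **27**, 251-263.

Kuriki, S. (2005). Asymptotic distribution of inequality-restricted canonical correlation with application to tests for independence in ordered contingency tables. *J. Multivariate Anal.* **94**, 420-449.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**, 453-486.

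Miles, R. E. (1959). The complete amalgamation into blocks, by weighted means, of a finite set of real numbers. *Biometrika* **46**, 317-327.

Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory* **62**, 1458-1484.

Pitman, J. (2006). *Combinatorial Stochastic Processes.* Springer, Berlin.

Ramsay, J. O. (1988). Monotone regression splines in action. *Statist. Sci.* **3**, 425-461.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* **2**, 195-223.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323-339.

van der Kooij, A. J. (2007). Prediction Accuracy and Stability of Regression with Optimal Scaling Transformations. Doctoral thesis, Leiden University.

Watterson, G. A. (1976). The stationary distribution of the infinitely-many neutral alleles diffusion model. *J. Appl. Probab.* **13**, 639-651.

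Yi, Y. and Neykov, M. (2020). Non-sparse PCA in high dimensions via cone projected power iteration. arXiv:2005.07587.

Zhu, L. X., Zhu, L. P. and Li, X. (2007). Transformed partial least squares for multivariate data. *Statist. Sinica* **17**, 1657-1675.
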